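\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bC}{\mathbb C}
\newcommand{\CM}{\mathcal M}

\begin{document}
\title{Limiting Eigenvalue Distribution of Ihara Matrices of Long-Range Percolation Graphs at Complex Spectral Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be the adjacency and degree matrices of the random graph on $N$ consecutive integers with edge probabilities $R^{-1}\phi(|x-y|/R)$, where $0<\phi<1$ is continuous, non-increasing and integrable. Khorunzhiy found the limiting eigenvalue distribution of $u^2B-uA$ for real $u$. We prove that the eigenvalue distribution converges in probability for every complex $u$, although the matrix is then in general not normal. The radius $R$ may be fixed, or may tend to infinity at any rate $o(N)$. The result extends to dimensions $d\ge2$ if $\log(1/\phi)$ grows at most polynomially.

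For fixed $R$, the normalized logarithm of the modulus of the Ihara zeta function converges in $L^1_{\rm loc}(\bC)$, and the poles have a limiting distribution. For $R\to\infty$ we obtain this in a disc for the Ihara function, and in the whole plane for its non-trivial Bartholdi deformations.
\end{abstract}

\section{Introduction: Ihara zeta function and non-Hermitian random matrices}

Let $\Gamma=(V,E)$ be a finite graph with $N$ vertices, adjacency matrix $A$ and diagonal degree matrix $B$. Its Ihara zeta function is $Z_\Gamma(u)=\prod_{[C]}(1-u^{|C|})^{-1}$, where $[C]$ ranges over the cyclic classes of primitive closed paths with neither backtracking nor tails. Ihara \cite{I} and Bass \cite{Bass} proved that
\begin{equation}\label{ihara}
Z_\Gamma(u)^{-1}=(1-u^2)^{|E|-N}\det\big((1-u^2)I+u^2B-uA\big).
\end{equation}

This formula led Khorunzhiy \cite{K} to study $u^2B-uA$ on long-range percolation graphs of large radius and finite mean degree. For real $u$ he proved convergence of the expected moments, and hence of the averaged eigenvalue distribution. He also conjectured limits for $N^{-1}\log Z_\Gamma$. For real $u$ the matrix is Hermitian, and its limiting spectrum is determined by the local limit of the graphs (compare \cite{BL}).

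To see the poles of $Z_\Gamma$ one needs complex $u$, and local convergence is then insufficient. A long path and a long cycle have the same local limit, but their zeta functions are $1$ and $(1-u^N)^{-2}$. For bounded degrees, Lenz, Pogorzelski and Schmidt \cite{LPS} proved convergence of normalized zeta functions near the origin. For Erd\H os--R\'enyi graphs, Bordenave, Lelarge and Massouli\'e \cite{BLM} located the first pole and a pole-free region at finite mean degree. Mean degrees much larger than $\log N$ are treated in \cite{WW,K2}.

The standard approach to non-Hermitian spectra is Girko's Hermitization \cite{BC}, which requires control of small singular values. At bounded degree this was achieved by Sah, Sahasrabudhe and Sawhney \cite{SSS} for i.i.d.\ Bernoulli matrices, and by He and Huang \cite{HH} for random regular digraphs. Both are mean-field models. Han and Song \cite{HS} allow very general variance profiles, but their entries have no atoms and their largest variance tends to zero. The matrices studied here have discrete entries, bounded mean degree and a lattice geometry, so these results do not apply.

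We now define the model. Let $|\cdot|$ be the maximum norm, $V=\{x\in\mathbb Z^d:|x|\le n\}$, $N=(2n+1)^d$ and $1\le R\le n$. Let $\phi:[0,\infty)\to(0,1)$ be continuous and non-increasing, with $\phi_1=\int_{\mathbb R^d}\phi(|x|)\,dx<\infty$. If $d\ge2$, assume also that
\begin{equation}\label{tail}
\phi(s)\ge\exp\big(-K_0(1+s)^{K_0}\big)\quad\text{for some }K_0\ge1 .
\end{equation}
These hypotheses are in force throughout. For $d=1$ they include every function allowed in \cite{K}. In the random graph $\Gamma$, distinct vertices are joined independently with probabilities
\[
p_{xy}=R^{-d}\phi(|x-y|/R).
\]
The mean degrees are bounded uniformly in $n$ and $R$. As in \cite{K}, put
\begin{equation}\label{H}
H(v)=u^2B-uA,\qquad u=v/\sqrt{\phi_1}.
\end{equation}
We let $n\to\infty$ in one of two regimes:
\[
\text{(I)}\quad R\to\infty,\ R/n\to0;\qquad\qquad\text{(II)}\quad R\text{ fixed}.
\]
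Regime (I) is that of \cite{K}. Section 2 proves convergence of the eigenvalue distribution of $H(v)$ for all $v\in\bC$ in both regimes. Section 3 treats zeta functions. There, in regime (I) at fixed $\phi_1$, our result for the Ihara function is restricted to a disc.

\section{Eigenvalue counting measure at complex $v$}

Let $\sigma_N^{(v)}=N^{-1}\sum_j\delta_{\lambda_j}$, where $\lambda_j$ are the eigenvalues of $H(v)$.

Seen from a uniformly chosen vertex, $\Gamma$ converges locally in law to a rooted graph $(\Gamma_\infty,o)$. In regime (II) this is the cluster of the origin in $\mathbb Z^d$. In regime (I) it is the Galton--Watson tree with Poisson$(\phi_1)$ offspring. The usual exploration argument applies because $\max p_{xy}\to0$, edge lengths divided by $R$ are tight, and mean degrees tend to $\phi_1$ at distance $\gg R$ from the boundary.

If $M$ is a linear combination of $I,A,B$, let $M_\infty$ be the same combination on $\Gamma_\infty$. Let $\nu[M]$ be the probability measure on $[0,\infty)$ with moments $\int s^{2k}d\nu[M]=\E[(M_\infty^*M_\infty)^k]_{oo}$. Its existence and uniqueness are checked in Section 2.4.

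\begin{theorem}\label{main}
Let $v\in\bC$. In each of the regimes {\rm(I)} and {\rm(II)}, the distributional Laplacian
\begin{equation}\label{brown}
\sigma^{(v)}=\frac1{2\pi}\Delta_z\int_0^\infty\log s\;d\nu[z-H(v)](s)
\end{equation}
is a probability measure on $\bC$, and
\begin{equation}\label{conv}
\E\Big|\int f\,d\sigma_N^{(v)}-\int f\,d\sigma^{(v)}\Big|\longrightarrow0
\end{equation}
for every continuous $f:\bC\to\bC$ of polynomial growth. In regime {\rm(I)}, $\sigma^{(v)}$ depends only on $v$ and $\phi_1$.
\end{theorem}

The measure \eqref{brown} is the Brown measure \cite{Br} of $H(v)_\infty$. The case $d=1$, $v\in\mathbb R$, $f(\lambda)=\lambda^k$ in regime (I) gives the convergence in \cite[Theorem 2.1]{K}. The limiting moments are polynomials in $v$, so they remain the holomorphic moments of $\sigma^{(v)}$ for complex $v$. Such moments do not determine a measure in the plane, and we need a different argument.

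Consider a matrix pencil
\begin{equation}\label{pencil}
M=M(w)=\alpha(w)I+\beta(w)B-\gamma wA,
\end{equation}
where $\alpha,\beta$ are complex polynomials of degree at most two, $\alpha(0)=1$, $\beta(0)=0$ and $\gamma\ne0$. We call it an \emph{Ihara pencil} if $\beta(\alpha+\beta)\equiv\gamma^2w^2$. Equivalently, $\beta=\gamma^2w^2$ and $\alpha=1-\beta$, so that $M$ is the matrix in \eqref{ihara} with $u=\gamma w$. Fix $\rho>0$, and write $\oint$ for the mean over the circle $|w|=\rho$. Our main estimate is the following.

\begin{theorem}\label{est}
For every pencil \eqref{pencil} there are $C,\delta>0$ such that, for all $n$, all $1\le R\le n$ and all $t\ge2$,
\begin{equation}\label{key}
0\le\frac1N\,\E\oint\Big(\log\det(e^{-2t}I+M^*M)-\log|\det M|^2\Big)\le Ce^{-(\log t)^\delta}.
\end{equation}
The constants depend only on $d,\phi,\rho$ and the pencil, except that for an Ihara pencil $C$ may also depend on $R$.
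\end{theorem}

We compare the regularizations at $t$ and $2t$ by inserting a strong damping on a sparse set $S$ of vertices. Damping on a sufficiently random set makes the determinant insensitive to $t$. We take for $S$ the roots of certain rare pendant subgraphs. These act as a diagonal disorder with many possible values, which makes the damping cheap to remove.

Below, $C,c>0$ are constants with the dependence stated in Theorem \ref{est}. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\log^\pm s=\max(\pm\log s,0)$.

\subsection{Damped determinants}

In this subsection the graph is arbitrary. Put $\Sigma=\sum_x(1+\deg x)^2$; for our random graph $\E\Sigma\le CN$. Let $M_\Omega$ be the principal submatrix on $\Omega\subset V$, with singular values $s_i$. Hadamard's inequality for $I+M_\Omega^*M_\Omega$ and Jensen's formula give
\begin{equation}\label{had}
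\sum_i\log^-s_i\le\sum_{x\in\Omega}\log\big(C(1+\deg x)\big)-\log|\det M_\Omega|,
\qquad\oint\log|\det M_\Omega|\ge0 .
\end{equation}

For positive diagonal matrices $X,Y$ define
\[
\CM(X,Y)=\begin{pmatrix}X&M\\-M^*&Y\end{pmatrix}.
\]
Its determinant equals both $\det X\det(Y+M^*X^{-1}M)$ and $\det Y\det(X+MY^{-1}M^*)$. It therefore increases with $X$ and $Y$, and it is at least $|\det M|^2$. For a set $S\subset V$ that does not depend on $w$, let $1_S$ be the coordinate projection and put
\begin{gather*}
X_S=e^{-t}I+1_S,\qquad \Psi(t,S)=\log\det\CM(X_S,X_S),\\
a_x(t,S)=\big[(X_S+M^*X_S^{-1}M)^{-1}\big]_{xx}.
\end{gather*}
Thus $\Psi(t,\emptyset)=\log\det(e^{-2t}I+M^*M)$.

For real $b$ and complex $\zeta$ write $[b,\zeta]=\left(\begin{smallmatrix}b&\zeta\\-\bar\zeta&b\end{smallmatrix}\right)$. Note that $\det[b,\zeta]=\|[b,\zeta]\|^2=b^2+|\zeta|^2$.

Since $M^T=M$, the two diagonal blocks of $\CM(X_S,X_S)^{-1}$ are positive definite and complex conjugate to each other. Each off-diagonal block is minus the adjoint of the other. Hence the Schur complement of $\CM(X_S,X_S)$ onto the two coordinates of $x$ has the form
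\begin{equation}\label{schur}
\Theta=[b,\zeta],\qquad a_x(t,S)=\frac b{b^2+|\zeta|^2},\qquad b\ge(X_S)_{xx}.
\end{equation}
For the last inequality, evaluate $\operatorname{Re}\langle\psi,\CM\psi\rangle=\langle\psi,(X_S\oplus X_S)\psi\rangle$ on vectors for which $\CM\psi$ is supported on these two coordinates.

\begin{lemma}\label{sub}
For $t\ge0$, we have $\displaystyle\oint\sum_{x\in S}\log\big(1+a_x(t,S\setminus x)\big)\le C\Sigma$.
\end{lemma}

\begin{proof}
Put $g(S')=\log\det\CM(X_S,X_{S'})$. For $x\notin S'$, the increment
\[
g(S'\cup x)-g(S')=\log\big(1+[(X_{S'}+M^*X_S^{-1}M)^{-1}]_{xx}\big)
\]
decreases as $S'$ grows. Telescoping and Hadamard's inequality give
\[
\sum_{x\in S}\big(g(S)-g(S\setminus x)\big)\le g(S)-g(\emptyset)\le C\Sigma-\log|\det M|^2 .
\]
Let $[b,\zeta]$ be the matrix \eqref{schur} for the set $S\setminus x$. Then
\[
e^{g(S)-g(S\setminus x)}=\frac{(b+1)^2+|\zeta|^2}{b(b+1)+|\zeta|^2}
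=1+\frac1{b+|\zeta|^2/(b+1)}\ge1+a_x(t,S\setminus x).
\]
Average over the circle and use \eqref{had}.
\end{proof}

A lower bound on a determinant limits the number of small singular values. This principle goes back to Craig and Simon \cite{CS} and L\"uck \cite{Lu}. We apply it to the submatrix that carries the approximate kernel. That submatrix depends on $w$, and most of the next proof serves to make it constant on short arcs.

\begin{lemma}\label{support}
Let $t\ge2$ and $\Omega(w)=\{x:a_x(t,S)>e^{t/2}\}$. Then
\[
-\oint\partial_t\Psi(t,S)\le\frac{C\log t}t\oint|\Omega(w)|+\frac{C\Sigma}{t^2}.
\]
\end{lemma}

\begin{proof}
Put $\eta=e^{-t}$, $k=\lceil t^2\rceil$ and $P(w)=\eta(X_S+M^*X_S^{-1}M)^{-1}$. Then $-\partial_t\Psi=2\Tr P$. Since $P^{-1}\ge I+M^*M/(2\eta)$, we have $P\le I$ and $MPM^*\le2\eta I$.

\emph{Step 1: polynomial approximation.} Give the space of $\bC^N$-valued polynomials of degree at most $k-3$ the squared norm $\oint\langle\psi,P^{-1}\psi\rangle$. Choose an orthonormal basis $(\psi_i)$ and put
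\[
K(w)=k^{-1}\sum_i\psi_i(w)\psi_i(w)^*.
\]
The function $\langle\psi,P^{-1}\psi\rangle$ is a trigonometric polynomial of degree less than $k$. Its mean is therefore its average over any $k$ equally spaced points $w_j$ of the circle. Thus
\[
\psi\longmapsto\big(k^{-1/2}P(w_j)^{-1/2}\psi(w_j)\big)_{j=1}^k
\]
is an isometry onto a subspace of $\bC^{kN}$ of codimension $2N$.

The diagonal blocks of the orthogonal projection onto this subspace are $\Pi_j=(P^{-1/2}KP^{-1/2})(w_j)$. Hence $0\le K\le P$, and
\[
\sum_j\Tr(P-K)(w_j)\le\sum_j\Tr(I-\Pi_j)=2N.
\]
Averaging over rotations of the points gives
\begin{equation}\label{PK}
\oint\Tr P\le\oint\Tr K+2N/k .
\end{equation}

\emph{Step 2: short arcs.} Divide the circle into $k^2$ equal half-open arcs $J$. Let $\Omega_J$ be the set of $x$ such that $K_{xx}>\eta^{1/2}$ somewhere on $J$. Unless it vanishes identically, $K_{xx}-\eta^{1/2}$ has at most $2k$ zeros. So for each $x$, apart from at most $2k$ arcs, $x\in\Omega_J$ implies $x\in\Omega(w)$ for all $w\in J$. Consequently
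\begin{equation}\label{arcs}
k^{-2}\sum_J|\Omega_J|\le\oint|\Omega(w)|+2N/k .
\end{equation}

\emph{Step 3: counting.} Let $w\in J$. The rows of $K^{1/2}$ outside $\Omega_J$ have norm at most $\eta^{1/4}$. Therefore
\[
\|1_{\Omega_J}M1_{\Omega_J}K^{1/2}\|_2^2\le2\|MK^{1/2}\|_2^2+2\|M1_{V\setminus\Omega_J}K^{1/2}\|_2^2\le C\eta^{1/2}\Sigma .
\]
Let $m(w)$ be the number of singular values of $M_{\Omega_J}$ not exceeding $\eta^{1/8}$. Split the trace of $K$ over $\Omega_J$ along the right singular vectors of $M_{\Omega_J}$, and use $K\le I$. Adding the diagonal entries outside $\Omega_J$, we get
\begin{equation}\label{Km}
\Tr K(w)\le m(w)+C\eta^{1/4}\Sigma .
\end{equation}
By \eqref{had} and the inequality $\log y\le2\log t+y/t^2$,
\[
tm(w)/8\le C|\Omega_J|\log t+\Sigma/t^2-\log|\det M_{\Omega_J}(w)| .
\]
The determinant is a product of at most $2|\Omega_J|$ factors $1-\lambda w$. Since $|1-re^{i\theta}|\ge|\sin(\theta/2)|$ for all $r\ge0$, the mean of $-\log|1-\lambda w|$ over $J$ is at most $C\log k$. The mean of $m$ over $J$ is thus at most $C|\Omega_J|t^{-1}\log t+C\Sigma t^{-3}$. Combine this with \eqref{PK}--\eqref{Km}.
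\end{proof}

\subsection{Pendant patterns and colored edges}

Until the end of Section 2.3, $t$ is sufficiently large and $L=\log t$. The following lemma, proved in the Appendix, contains the geometric information that we need.

\begin{lemma}\label{dich}
There is $\kappa\in(0,1/2]$ such that, for all large $t$ and all $1\le R\le n$, at least one of the following holds.

{\rm(a)} For every $x$, the component of $x$ has more than $\sqrt t$ vertices with probability at most $e^{-\sqrt L}$.

{\rm(b)} There is a stochastic matrix $Q$ on $V$ with zero diagonal such that
\[
Q_{xy}\le L^{-\kappa},\qquad\sum_xQ_{xy}\le C,\qquad p_{xy}\ge e^{-L^{2/3}}Q_{xy}.
\]
\end{lemma}

Set
\[
\ell=\lfloor L^{\kappa/4}\rfloor,\qquad q=2^\ell,\qquad\mu=\frac1{t\sqrt q}.
\]
Note that $\ell\le L^{1/8}$ and $q=t^{o(1)}$.

\subsubsection{Patterns}

For $\xi\in\{0,1\}^\ell$, the pattern $T_\xi$ is a path $y_0y_1\dots y_\ell$, rooted at $y_0$, with an ornament at every $y_i$ such that $\xi_i=1$. The ornament is a leaf attached to $y_i$, unless the pencil is an Ihara pencil. In that case it is a triangle formed by $y_i$ and two new vertices.

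Form the matrix \eqref{pencil} of $T_\xi$, and let $M_\xi$ be its principal submatrix on the non-root vertices. Put
\[
\omega_\xi=\beta-\gamma^2w^2(M_\xi^{-1})_{y_1y_1}.
\]

\begin{lemma}\label{sep}
Outside a subset $\mathcal E$ of the circle of normalized measure at most $t^{-1/3}$,
\[
\|M_\xi^{-1}\|\le e^{\sqrt t},\qquad|\alpha|\ge e^{-\sqrt t},\qquad|\omega_\xi-\omega_{\xi'}|\ge e^{-\sqrt t}\qquad\text{for all }\xi\ne\xi'.
\]
\end{lemma}

\begin{proof}
Let $f(s)=\beta-\gamma^2w^2/(\alpha+\beta+s)$. Eliminating vertices from the far end of the path gives $\omega_\xi=\omega^{(1)}_\xi$, where
\[
\omega_\xi^{(\ell+1)}=0,\qquad\omega_\xi^{(i)}=f\big(\omega_\xi^{(i+1)}+\xi_i\omega_*\big).
\]
Here $\omega_*=f(0)$ for a leaf. For a triangle, $\omega_*=2u^3(u-1)/(1-u+u^2)$ with $u=\gamma w$. Our choice of ornament ensures that $\omega_*\not\equiv0$.

All these functions vanish at $w=0$. For such power series, $f(s)-f(s')=\gamma^2w^2(s-s')(1+O(w))$. Downward induction shows that $\omega_\xi^{(i)}-\omega_{\xi'}^{(i)}=O(w^2\omega_*)$ for every $i$. If $i$ is the first index at which the words differ, it follows that
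\[
\omega_\xi-\omega_{\xi'}=\pm(\gamma w)^{2i}\omega_*\,(1+O(w)).
\]
By Jensen's formula, the polynomial $p=(\omega_\xi-\omega_{\xi'})\det M_\xi\det M_{\xi'}$ satisfies $\oint\log|p|\ge-C\ell$. Both $|p|$ and $|\det M_\xi|$ are at most $C^\ell$ on the circle. Hence $\oint\log^-|\omega_\xi-\omega_{\xi'}|\le C\ell$.

Also $\oint\log^-|\alpha|\le C$, and \eqref{had} gives $\oint\log^+\|M_\xi^{-1}\|\le C\ell$. Markov's inequality bounds the measure of $\mathcal E$ by $Cq^2\ell/\sqrt t\le t^{-1/3}$.
\end{proof}

From now on a subscript on $\Psi$ indicates the graph.

\begin{lemma}\label{attach}
Let $G$ be any graph, $s\in[t,2t]$ and $x\notin S$. Let $G_\xi$ be obtained by attaching $T_\xi$ at $x$, using isolated vertices of $G$ outside $S\cup x$ as non-root vertices. Then
\begin{align}
\oint\big|\Psi_{G_\xi}(s,S\cup x)-\Psi_G(s,S\cup x)\big|&\le C\ell t^{2/3},\label{erase}\\
\sum_\xi\oint\big(\Psi_{G_\xi}(s,S\cup x)-\Psi_{G_\xi}(s,S)\big)&\le Ct.\label{cheap}
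\end{align}
The sum runs over the patterns that can be attached. Its terms are non-negative and do not depend on which isolated vertices are used.
\end{lemma}

\begin{proof}
Put $\eta=e^{-s}$. Let $\Theta$ be the matrix \eqref{schur} for $G,s,S$, and let $\CM_\xi$ be the matrix $\CM(\eta I,\eta I)$ built from $M_\xi$. Attaching $T_\xi$ replaces $\Theta$ by $\Theta+\Theta_\xi$, where
\[
\Theta_\xi=[0,\beta]-[0,\gamma w]\,(\CM_\xi^{-1})_{y_1y_1}\,[0,\gamma w]
\]
and the middle factor is a $2\times2$ block. We always have $\|\Theta_\xi\|\le C/\eta$. Off $\mathcal E$, the resolvent identity gives
\[
\|\Theta_\xi-[0,\omega_\xi]\|\le C\eta e^{2\sqrt t},\qquad\|\Theta_\xi\|\le Ce^{\sqrt t}.
\]

Let $s_i$ be the singular values of $M_\xi$; there are at most $3\ell$ of them. The difference in \eqref{erase} equals
\[
\sum_i\log\frac{\eta^2+s_i^2}{\eta^2+|\alpha|^2}+2\log\frac{\|\Theta+\Theta_\xi+I\|}{\|\Theta+I\|}.
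\]
Both norms are at least $1$, by \eqref{schur}. So the modulus of this expression is at most $C\ell\sqrt t$ off $\mathcal E$, and at most $C\ell t$ on $\mathcal E$. This proves \eqref{erase}.

The difference in \eqref{cheap} is at most $2\log(1+\|\Theta+\Theta_\xi\|^{-1})$. By \eqref{schur}, this never exceeds $Ct$. Off $\mathcal E$, at most one $\xi$ has $\|\Theta+\Theta_\xi\|<e^{-\sqrt t}/4$. The left side of \eqref{cheap} is therefore at most $C(t+q\sqrt t+qt^{2/3})\le Ct$.
\end{proof}

\subsubsection{Colored edges}

Assume alternative (b) of Lemma \ref{dich}. We select copies of the patterns in $\Gamma$ by coloring some of its edges.

Split the non-root vertices of $T_\xi$ into \emph{cells}: each triangle is a cell, and so is each remaining vertex. Exactly one edge enters a cell from the side of the root; call it the \emph{link} of the cell. Orient links away from the root, and orient triangle edges arbitrarily. There are at most $2\ell$ cells and at most $4\ell$ edges.

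For each $y\in V$ fix $y',y''\in V$ so that $y,y',y''$ are, in some order, consecutive points of a line parallel to the first axis. A \emph{placement} of $T_\xi$ is an injection $\iota$ of its vertices into $V$ that sends every triangle to a triple $(y,y',y'')$. Here the vertices of a triangle are listed in a fixed order, starting with the head of its link.

For a link $e$, let $I_e(y)$ indicate that its cell, placed at $y$, consists of isolated vertices of $\Gamma$. Put $\pi_e(y)=\E I_e(y)$. Then $\pi_e(y)\ge c$, because $p_{xy}\le\phi(0)<1$ and the mean degrees are bounded.

Introduce one color $(\xi,e)$ for each edge $e$ of each pattern. Put $\theta_\xi=\mu^{1/|E(T_\xi)|}$, so that $\theta_\xi\le\exp(-L^{7/8}/4)$. On each ordered pair $(x,y)$ place an independent Poisson number of edges of color $(\xi,e)$, with mean
\[
\Lambda_{\xi,e}(x,y)=\begin{cases}\theta_\xi Q_{xy}/\pi_e(y)&\text{if $e$ is a link},\\ \theta_\xi\mathbf 1\{0<|x-y|\le2\}&\text{if $e$ lies in a triangle}.\end{cases}
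\]
For large $t$, the total colored intensity on $\{x,y\}$ is at most $p_{xy}$. For links this follows from (b). For triangle edges it follows from $p_{xy}\ge R^{-d}\phi(2)$. \emph{This is the only place where a constant depends on $R$.}

Add independent Poisson numbers of plain edges to bring the total intensity on $\{x,y\}$ to $-\log(1-p_{xy})$. Call the resulting configuration $\Xi$. Its underlying simple graph has the law of $\Gamma$, and we identify the two.

A placement $\iota$ is \emph{vacant} if no colored edge meets its vertices and no plain edge meets its non-root vertices. In that case, let $\Xi+\iota$ be obtained by adding one edge of color $(\xi,e)$ on $\iota(e)$ for every $e$. We call $\iota$ \emph{occupied} in configurations of this form.

An occupied placement is a component of the colored graph, and the colors determine $\xi$ and $\iota$. Hence distinct occupied placements are disjoint. Let $S$ be the set of their roots, and let $\Gamma^\circ$ be $\Gamma$ with their edges erased. Passing from $\Xi$ to $\Xi+\iota$ adds the root of $\iota$ to $S$ and leaves $\Gamma^\circ$ unchanged. It multiplies the probability of the configuration by $\Lambda(\iota)=\prod_e\Lambda_{\xi,e}(\iota(e))$. Thus, for $g\ge0$,
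\begin{equation}\label{mecke}
\E\big[\mathbf 1\{x\in S\}\,g(\Xi)\big]=\E\sum_{\iota\text{ vacant, rooted at }x}\Lambda(\iota)\,g(\Xi+\iota).
\end{equation}
This is a discrete case of Mecke's formula for Poisson processes.

Let $W_\xi(x)$ be the sum of $\Lambda(\iota)$ over the vacant placements of $T_\xi$ rooted at $x$. The next lemma is also proved in the Appendix.

\begin{lemma}\label{weights}
We always have $W_\xi(x)\le C^\ell\mu$. For each $x$, with probability at least $1-e^{-c\ell^2}$, we have $\mu/2\le W_\xi(x)\le2\mu$ for all $\xi$. In particular, $\E\max_\xi W_\xi(x)\le3\mu$.
\end{lemma}

\subsection{Proof of Theorem \ref{est}}

Put $\Phi(t)=\E\oint\Psi_\Gamma(t,\emptyset)$. We claim that, for large $t$,
\begin{equation}\label{dyadic}
\Phi(t)-\Phi(2t)\le CNL\,q^{-1/2}.
\end{equation}
Summing \eqref{dyadic} over $t,2t,4t,\dots$ and using monotone convergence gives \eqref{key} with $\delta=\kappa/5$. Bounded values of $t$ are covered by Hadamard's inequality and Jensen's formula. So it suffices to prove \eqref{dyadic}.

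\emph{Alternative {\rm(a)}.} Let $s\in[t,2t]$, and let $\mathcal C$ be the component of $x$. Then $a_x(s,\emptyset)\le\|M_{\mathcal C}^{-1}\|^2$. If $|\mathcal C|\le\sqrt t$, then \eqref{had} and Markov's inequality show that $a_x(s,\emptyset)>e^{s/2}$ on at most a fraction $CL/\sqrt t$ of the circle. Hence $\E\oint|\Omega|\le CNe^{-\sqrt L}$ in Lemma \ref{support}, applied at $s$ with $S=\emptyset$. Integrating over $s$ gives \eqref{dyadic}.

\emph{Alternative {\rm(b)}.} We use the set $S$ and the graph $\Gamma^\circ$ constructed above.

First we remove the damping. Order $V$, and let $S_{<x}=\{y\in S:y<x\}$. Then
\[
\Psi_\Gamma(2t,S)-\Psi_\Gamma(2t,\emptyset)=\sum_{x\in S}\big(\Psi_\Gamma(2t,S_{<x}\cup x)-\Psi_\Gamma(2t,S_{<x})\big).
\]
Apply \eqref{mecke} to the term indexed by $x$. Then use \eqref{cheap} with $G=\Gamma$ and the set $S_{<x}$. This gives
\begin{equation}\label{s1}
\E\oint\big(\Psi_\Gamma(2t,S)-\Psi_\Gamma(2t,\emptyset)\big)\le Ct\sum_x\E\max_\xi W_\xi(x)\le CNq^{-1/2}.
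\end{equation}

Next we erase the patterns. By \eqref{mecke}, $\E|S|\le3q\mu N$. Erasing the occupied placements one at a time and using \eqref{erase}, we obtain for $s\in[t,2t]$
\begin{equation}\label{s2}
\E\oint\big|\Psi_\Gamma(s,S)-\Psi_{\Gamma^\circ}(s,S)\big|\le C\ell t^{2/3}q\mu N\le CNq^{-1/2}.
\end{equation}

Finally we vary the regularization on $\Gamma^\circ$. Let $a_x^\circ$ refer to this graph. Lemma \ref{sub} and \eqref{mecke} give
\begin{align*}
CN&\ge\E\oint\sum_{x\in S}\log\big(1+a^\circ_x(s,S\setminus x)\big)\\
&=\sum_x\E\Big[\sum_\xi W_\xi(x)\oint\log\big(1+a^\circ_x(s,S)\big)\Big].
\end{align*}
By Lemma \ref{weights}, $\sum_\xi W_\xi(x)\ge\sqrt q/(2t)$ except with probability $e^{-c\ell^2}$. Therefore
\[
\E\oint\#\{x:a_x^\circ(s,S)>e^{s/2}\}\le Ne^{-c\ell^2}+CNq^{-1/2}\le CNq^{-1/2}.
\]
Lemma \ref{support}, integrated over $s\in[t,2t]$, now yields
\begin{equation}\label{s3}
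\E\oint\big(\Psi_{\Gamma^\circ}(t,S)-\Psi_{\Gamma^\circ}(2t,S)\big)\le CNLq^{-1/2}.
\end{equation}
Since $\Psi_\Gamma(t,\emptyset)\le\Psi_\Gamma(t,S)$, the bounds \eqref{s1}--\eqref{s3} imply \eqref{dyadic}. \qed

\subsection{Passage to the limit and proof of Theorem \ref{main}}

The degrees have uniformly bounded exponential moments. Since $-B\le A\le B$, we can write $A=B^{1/2}A'B^{1/2}$ with $\|A'\|\le1$. H\"older's inequality for Schatten norms then gives
\begin{equation}\label{mom}
N^{-1}\E\Tr A^{2k}\le N^{-1}\E\Tr B^{2k}\le(Ck)^{2k}.
\end{equation}
Hence $N^{-1}\E\|F\|_2^2$ is bounded for every fixed polynomial $F$ in $A,B$. The diagonal entry of $F$ at a uniform vertex is thus uniformly integrable, and local convergence gives $N^{-1}\E\Tr F\to\E(F_\infty)_{oo}$.

By \eqref{mom}, the limiting moments of the symmetrized singular value distribution of $M(w)$ satisfy Carleman's condition. So $\nu[M(w)]$ exists, is unique, and is the limit of the expected singular value distributions. Put
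\begin{align*}
U_N(w)&=N^{-1}\log|\det M|,&U(w)&=\int\log s\,d\nu[M(w)],\\
U_{N,t}(w)&=(2N)^{-1}\Psi_\Gamma(t,\emptyset),&U_{\infty,t}(w)&=\tfrac12\int\log(e^{-2t}+s^2)\,d\nu[M(w)].
\end{align*}
Changing one edge changes $M$ by $O(1)$ in trace norm, and so changes $\Psi_\Gamma(t,\emptyset)$ by $O(e^t)$. The Efron--Stein inequality gives $\operatorname{Var}U_{N,t}\le Ce^{2t}/N$. Thus $\E|U_{N,t}-U_{\infty,t}|\to0$, boundedly on compact sets of $w$.

By \eqref{had}, $\oint U_{\infty,t}\ge0$. Monotone convergence then shows that $U$ is integrable on the circle and that $\oint(U_{\infty,t}-U)\to0$. The triangle inequality gives the criterion
\begin{equation}\label{crit}
\lim_{t\to\infty}\limsup_{n\to\infty}\E\oint(U_{N,t}-U_N)=0\quad\Longrightarrow\quad\E\oint|U_N-U|\to0 .
\end{equation}

Let $v\ne0$; the case $v=0$ is trivial. Take $M(w)=I-wH(v)$. Here $\beta=-u^2w$, so this is not an Ihara pencil. By Theorem \ref{est}, the criterion \eqref{crit} applies on every circle in both regimes.

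Put $F_N(z)=N^{-1}\log|\det(z-H(v))|=\log|z|+U_N(1/z)$. The function $\E\max(F_N,0)$ is bounded on compact sets, and the mean of $F_N$ over $|z|=r$ is at least $\log r$. So for bounded $r$, the mean of $\E|F_N|$ over that circle is at most $C+|\log r|$.

By dominated convergence in $r$, $F_N$ converges in mean in $L^1_{\rm loc}(\bC)$ to $\log|z|+U(1/z)$. This is the integral in \eqref{brown}. Since $\sigma_N^{(v)}=\Delta F_N/(2\pi)$, the distribution $\sigma^{(v)}$ is a positive measure, and \eqref{conv} holds for smooth compactly supported $f$.

Weyl's inequality between eigenvalues and singular values, together with \eqref{mom}, bounds $\E\int|\lambda|^{2k}d\sigma_N^{(v)}$ for each $k$. Hence $\sigma^{(v)}$ has mass one, and \eqref{conv} extends to all continuous $f$ of polynomial growth. \qed

\section{Zeta functions of large percolation graphs}

\subsection{Convergence of the logarithm and of the poles}

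Bartholdi's zeta function \cite{Bar} allows backtracking and gives each backtrack a weight $\tau\in\bC$. Its reciprocal is the polynomial
\begin{gather*}
Z_\Gamma(u,\tau)^{-1}=\big(1-(1-\tau)^2u^2\big)^{|E|-N}\det M(u),\\
M(u)=\big(1-(1-\tau)^2u^2\big)I+(1-\tau)u^2B-uA .
\end{gather*}
This is an Ihara pencil only for $\tau=0$, and $Z_\Gamma(u,0)=Z_\Gamma(u)$. Let $U$ be the function of Section 2.4 for this pencil.

\begin{theorem}\label{zeta}
Fix $\tau\in\bC$. Put $\mathcal D=\bC$ in regime {\rm(II)}, and also in regime {\rm(I)} if $\tau\ne0$. In regime {\rm(I)} with $\tau=0$, put $\mathcal D=\{|u|<\min(1,\phi_1^{-1/2})\}$. Then
\[
-\frac1N\log|Z_\Gamma(u,\tau)|\longrightarrow\Big(\frac{\E\deg o}2-1\Big)\log|1-(1-\tau)^2u^2|+U(u).
\]
The convergence holds in mean, in $L^1$ of every compact subset of $\mathcal D$ with respect to area, and in $L^1$ of every closed segment in $\mathcal D$ with respect to length. Moreover, $N^{-1}\sum_{\text{poles }u}f(u)$ converges in mean to a non-random limit for every continuous $f$ compactly supported in $\mathcal D$.
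\end{theorem}

For $\tau=0$ and real $u=v/\sqrt{\phi_1}$, we have $U(u)=\int\log|1-u^2+\lambda|\,d\sigma^{(v)}(\lambda)$. The theorem thus proves an $L^1$ form, with absolute values, of conjecture (3.4) of \cite{K} on $\mathcal D\cap\mathbb R$. Exceptional values of $u$ do occur. A complete component on $k\ge4$ vertices has a pole at $1/(k-2)$, so $\E U_N=-\infty$ there whenever $N\ge k$.

\begin{proof}
We first verify the hypothesis of \eqref{crit} on every circle $|u|=\rho$ in $\mathcal D$. If $\mathcal D=\bC$, it follows from Theorem \ref{est}.

In the remaining case, let $A_j$ count non-backtracking walks of length $j$. Thus $A_0=I$, $A_1=A$, $A_2=A^2-B$ and $A_{j+1}=AA_j-(B-I)A_{j-1}$ for $j\ge2$. For $k\ge2$ put $G=(1-u^2)^{-1}\sum_{j\le k}u^jA_j$. Then
\[
MG=I+F,\qquad F=\frac{u^{k+2}(B-I)A_k-u^{k+1}A_{k+1}}{1-u^2}.
\]
Evaluation on the Poisson tree gives $\lim N^{-1}\E\|F\|_2^2\le C(\rho^2\phi_1)^k$. Using $\log\det Y\le\Tr(Y-I)$, we get
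\begin{align*}
2NU_{N,t}+\log|\det G|^2&=\log\det\big(e^{-2t}G^*G+(I+F)^*(I+F)\big)\\
&\le e^{-2t}\|G\|_2^2+2\sqrt N\|F\|_2+\|F\|_2^2 .
\end{align*}
Both $\oint\log|\det G|$ and $\oint U_N$ are non-negative. Letting $n$, then $t$, then $k$ tend to infinity verifies the hypothesis of \eqref{crit}.

In all cases, $\E\oint|U_N|\le2\E\oint\max(U_N,0)$ is bounded for bounded $\rho$. Hence $U_N\to U$ in mean in $L^1_{\rm loc}(\mathcal D)$. Also $|E|/N\to\E\deg o/2$ in mean. This proves the assertion about area. Taking Laplacians gives the assertion about poles.

It remains to treat segments. The functions $\E U_{N,t}$ are subharmonic by the Cauchy--Binet formula, and they are locally Lipschitz uniformly in $n$. So $U_{\infty,t}$ is subharmonic, and so is its decreasing limit $U$.

Let a superscript $(r)$ denote averaging over discs of radius $r$. Since $\det M$ has at most $2N$ zeros, the non-negative function $U_N^{(r)}-U_N$ has integral at most $Cr$ along any line. For small $r$, $U_N^{(r)}\to U^{(r)}$ in mean, uniformly on the segment. For $r'<r$, the integral of $U^{(r)}-U^{(r')}$ over the segment is therefore at most $Cr$. As $U^{(r')}\downarrow U$, the same bound holds for $U^{(r)}-U$. Now let $n\to\infty$ and then $r\to0$.
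\end{proof}

For the Ihara function in regime (I) at fixed $\phi_1$, we have not proved convergence outside $\mathcal D$. Pendant trees do not affect $Z_\Gamma(u)$, and the triangles that replace them become rare as $R$ grows.

\subsection{Infinite $\phi_1$ and the graph theory Riemann Hypothesis}

In the iterated limit of conjecture (3.7) of \cite{K}, an elementary argument removes the restriction to a disc. Let $\sigma_{sc}$ be the semicircle law on $[-2,2]$, and put
\[
\Upsilon(v)=\int\log|1+v^2-vx|\,d\sigma_{sc}(x)=\begin{cases}\operatorname{Re}v^2/2,&|v|\le1,\\ 2\log|v|+\operatorname{Re}v^{-2}/2,&|v|\ge1.\end{cases}
\]

\begin{theorem}
Let $\phi$ run through a sequence of functions satisfying the hypotheses of Section~1, with $\phi_1\to\infty$. On every circle $|v|=\rho$,
\[
\lim_{\phi_1\to\infty}\ \limsup_{\rm(I)}\ \E\oint\Big|\frac1N\log\big|Z_\Gamma(v/\sqrt{\phi_1})\big|-\frac{\operatorname{Re}v^2}2+\Upsilon(v)\Big|=0 .
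\]
\end{theorem}

The limiting function is harmonic off $|v|=1$. This gives an $L^1$ form of the weak Riemann Hypothesis proposed in \cite{K}. For related results at degrees much larger than $\log N$, see \cite{WW,K2}.

\begin{proof}
All limits below are iterated as in the statement. The prefactor in \eqref{ihara} contributes $\operatorname{Re}v^2/2$. Write $U_N$ for $U_N(v/\sqrt{\phi_1})$. Since $|y|=2y^+-y$ and $\oint\Upsilon=2\log^+\rho$, it suffices to prove
\[
\E\oint(U_N-\Upsilon)^+\to0,\qquad\liminf\E\oint U_N\ge2\log^+\rho .
\]

The matrix $M$ differs from $(1+v^2)I-vA/\sqrt{\phi_1}$ by $F=v^2(B-I-\phi_1I)/\phi_1$, and $N^{-1}\E\|F\|_2^2\to0$. The eigenvalue distribution of $A/\sqrt{\phi_1}$ tends to $\sigma_{sc}$ \cite[Section 2.4]{K}, with bounded second moment. By the Hoffman--Wielandt inequality for singular values, $U_{N,t}$ therefore tends in mean to $\frac12\int\log(e^{-2t}+|1+v^2-vx|^2)\,d\sigma_{sc}$. This decreases to $\Upsilon$ as $t\to\infty$. Since $U_N\le U_{N,t}$, the first assertion follows.

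For $\rho\le1$ the second assertion is \eqref{had}. Let $\rho>1$. Repeatedly delete vertices of degree at most one. This removes at most $N$ edges and does not change $Z_\Gamma$, so it changes $\det M$ only by a power of $1-u^2$. Let $d_x$ be the remaining degree of $x$, with $d_x=0$ if $x$ was deleted. Jensen's formula, applied with the leading coefficient, gives for $\phi_1>\rho^2$
\[
N\oint U_N\ge\sum_{x:\,d_x\ge2}\log\frac{(d_x-1)\rho^2}{\phi_1}.
\]
We have $\limsup_{\rm(I)}N^{-1}\E\sum_x|d_x-1-\phi_1|\le\sqrt{\phi_1}+3$. So all but an expected fraction $O(\phi_1^{-1/4})$ of the vertices contribute $2\log\rho+O(\phi_1^{-1/4})$. Every other vertex contributes at least $-\log\phi_1$. The second assertion follows.
\end{proof}

\section{Appendix: Proofs of Lemmas \ref{dich} and \ref{weights}}

\begin{proof}[Proof of Lemma \ref{dich}]
If $N\le\sqrt t$, then (a) holds. So we may assume $n\ge L$.

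Let $d\ge2$. Put $\kappa=1/(2K_0)$ and $r=\max(R,L^\kappa)\le n$. Let $Q_{x\,\cdot}$ be uniform on $\{y\in V:0<|x-y|\le r\}$. This set has between $cr^d$ and $Cr^d$ points. On it, \eqref{tail} gives $p_{xy}\ge r^{-d}\phi(L^\kappa)\ge r^{-d}e^{-C\sqrt L}$. Thus (b) holds.

Let $d=1$. Put $\kappa=1/2$, $h=\lceil\sqrt L\rceil$ and
\[
p(j)=R^{-1}\phi(j/R),\qquad p'(j)=p(\max(j,h)),\qquad m=\sum_{j=1}^np'(j)\ge hp(h).
\]
By monotonicity, $m_x=\sum_{y\in V\setminus x}p'(|x-y|)$ lies in $[m,2m]$. If $m\ge e^{-L^{2/3}}$, then $Q_{xy}=p'(|x-y|)/m_x$ for $y\ne x$ satisfies (b).

Suppose that $m<e^{-L^{2/3}}$. Call a half-integer a cut if no edge of length at most $h$ passes over it. A given half-integer is a cut with probability at least $\prod_{j\le h}(1-p(j))^j\ge e^{-C_0h}$. These events are independent for points spaced $h$ apart.

Put $r=h\lceil e^{(C_0+2)h}\rceil$. Except with probability $2\exp(-e^{2h})$, there is a cut within distance $r$ on each side of $x$. An edge longer than $h$ meets a vertex of $[x-r,x+r]$ with probability at most $2m(2r+1)$. For large $t$ these two probabilities sum to at most $e^{-\sqrt L}$. Outside the two exceptional events, the component of $x$ has at most $2r+1\le\sqrt t$ vertices. Thus (a) holds.
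\end{proof}

\begin{proof}[Proof of Lemma \ref{weights}]
We use Finner's inequality \cite{F}: if $f_y\ge0$ are functions of independent variables, and each variable affects at most $k$ of them, then $\E\prod f_y\le\prod(\E f_y^k)^{1/k}$.

For $z\in V$ and a link $e$, put $Y_e(z)=\sum_yQ_{zy}I_e(y)/\pi_e(y)$. This variable has mean one, and it depends on $e$ only through the type of its cell. Each edge of $\Gamma$ affects at most ten of the indicators, and $\sum_yQ_{zy}^2\le L^{-\kappa}\le\ell^{-4}$. Finner's inequality and Hoeffding's lemma give $\E e^{s(Y_e(z)-1)}\le\exp(Cs^2\ell^{-4})$ for real $s$. Call $z$ \emph{bad} if $|Y_e(z)-1|>1/(20\ell)$ for some type of cell. Then $\PP(z\text{ is bad})\le4e^{-c\ell^2}$.

Fix $x$ and $\xi$. Independently of $\Xi$, put the root of $T_\xi$ at $x$ and place its cells one at a time, moving away from the root. If the tail of a link is at $z$, draw its head from $Q_{z\,\cdot}$. Write $\E'$ for expectation over these choices.

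Let $\Pi_j$ be the product of the factors $I_e/\pi_e$ of the first $j$ cells, times the indicator that these cells and the root are disjoint. Then $\Pi_0=1$ and $0\le\Pi_j\le C^\ell$. Let $j_*\le2\ell$ be the number of cells. By the definition of the intensities,
\[
W_\xi(x)=\mu\,\mathbf 1\{\text{no colored edge meets }x\}\ \E'\Pi_{j_*}.
\]
This proves the deterministic bound. The indicator vanishes with probability at most $Cq\ell\max_\xi\theta_\xi\le e^{-\ell^2}$.

Let $\varepsilon$ be the conditional probability, given $\Xi$, that the tail of some link is placed at a bad vertex. Then $\E\varepsilon\le8\ell e^{-c\ell^2}$. At each step, disjointness excludes at most $C\ell$ positions, of total $Q$-weight at most $C\ell^{-3}$. Hence
\[
|\E'\Pi_{j+1}-\E'\Pi_j|\le\frac1{10\ell}\,\E'\Pi_j+C^\ell\varepsilon .
\]
If $\ell C^\ell\varepsilon\le1/20$, iteration gives $1/2\le\E'\Pi_{j_*}\le2$. By Markov's inequality and a union bound over the $2^\ell$ patterns, this condition holds for all $\xi$ except with probability $e^{-c'\ell^2}$, for some $c'>0$.
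\end{proof}

\end{document}
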